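# A generic primal-dual method without inner loops for convex optimization involving nonlinear compositions and perspectives of proximable functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual splitting handles proximable functions that are summed and composed with linear operators. Such a function may instead be bounded in a constraint, composed with another convex function, or replaced by its perspective. The proximal methods known to us then require either regularity of the function or an inner loop at every iteration. We show that both can be avoided.

Our first algorithm uses one proximity operator and one value of each function per iteration. For arbitrary proper lower semicontinuous convex functions, suitably rescaled, and a bounded search domain, the penalized objective error of its averaged iterate is $O(1/N)$. The constant does not depend on these functions, and the order is optimal already for linear constraints.

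Our second algorithm covers constraints and compositions, but not perspectives. It needs no bounded domain and keeps the step-size condition of the Condat–Vũ method. Its primal iterates converge weakly if there is a Kuhn–Tucker pair for which each constraint function has a positive multiplier or is bounded on bounded sets. With smaller steps and two more proximal operations per function, any Kuhn–Tucker pair suffices.

## 1 Introduction – Problem Formulation

All spaces below are real Hilbert spaces. We write $\Gamma_0(\mathcal Y)$ for the proper lower semicontinuous convex functions on $\mathcal Y$. For $H\in\Gamma_0(\mathcal Y)$, the symbols $H^*$, $\partial H$, $\operatorname{epi}H$ and $\operatorname{prox}_H$ have their usual meaning [1]. The polar of a cone $C$ is $C^\circ$. With $H$ we associate the closed convex cone

$$C(H)=\operatorname{cl}\{(u,s,t)\in\mathcal Y\times\mathbb R^2:\ s>0,\ sH(u/s)\le t\}.\tag{1}$$

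It is the epigraph of the closed perspective of $H$, and its slice $s=1$ is $\operatorname{epi}H$.

The method of Condat [2] and Vũ [3] minimizes $F(x)+G(x)+H(Lx)$ with one call per iteration to each of $\nabla F$, $L$, $L^*$ and the two proximity operators. One aim of [2] was to dispense with nested algorithms. We pursue this aim for the problem

$$\text{Find }\hat x\in\operatorname*{argmin}_{x\in\mathcal X}\ \Psi(x):=F(x)+G(x)\quad\text{subject to}\quad A_ix\in C(H_i),\ \ i=1,\dots,m,\tag{2}$$

under the following assumptions.

- $F$ is convex and differentiable, with a $\beta$-Lipschitz gradient.
- $G\in\Gamma_0(\mathcal X)$ and $H_i\in\Gamma_0(\mathcal Y_i)$ have computable proximity operators, and $H_i$ can be evaluated at the output of its proximity operator.
- $A_ix=L_ix+c_i$, where $L_i:\mathcal X\to\mathcal Y_i\times\mathbb R^2$ is bounded and linear.

With auxiliary variables, (2) expresses the standard constructions of convex modeling [4].

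- A constraint $H(Ux)\le c$ reads $(Ux,1,c)\in C(H)$.
- A term $H(Ux)$ of the objective becomes a variable $t$ with $(Ux,1,t)\in C(H)$. Thus (2) contains the problem of [2].
- A term $H_0(H_1(U_1x),\dots,H_k(U_kx))$, with $H_0$ convex and nondecreasing, becomes $t_0$, subject to $H_j(U_jx)\le t_j$ and $H_0(t_1,\dots,t_k)\le t_0$. This can be repeated to any depth.
- A variable $s$ gives perspectives. For instance, $C(-\log)$ is the exponential cone, up to the order and signs of the coordinates.

The difficulty is that these constructions do not preserve proximability. Projecting $(u,t)$ onto $\operatorname{epi}H$ generally requires solving $H(\operatorname{prox}_{\lambda H}u)=t+\lambda$ for $\lambda$, and projecting onto $C(H)$ involves a second unknown scalar. Each trial value costs a call to the proximity operator, and the equations can be arbitrarily ill-conditioned.

We show that these equations need not be solved. Sect. 2 describes an algorithm that makes a single call per function and iteration. Sect. 3 proves that, on a bounded domain, it attains the optimal rate for linear constraints, up to a universal constant. Sect. 4 treats epigraphical constraints by a variant with fixed step sizes and extends the weak convergence of the primal iterates in [2] to that setting. All operators are assumed to be evaluated exactly.

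## 2 Proposed Algorithm

In Sects. 2 and 3, we assume that $\operatorname{dom}G$ has diameter at most $D>0$, and that

$$H_i\ge-1-\|\cdot\|\quad\text{and}\quad H_i^*\ge-1-\|\cdot\|,\qquad i=1,\dots,m.\tag{3}$$

Condition (3) is a choice of units. One proximal call gives a pair $g\in\partial H(p)$. Put

$$\gamma=\max\{1,\|p\|,\|g\|,|H(p)|^{1/2},|H^*(g)|^{1/2}\}.$$

Then $\tilde H=\gamma^{-2}H(\gamma\,\cdot)$ satisfies (3), by the Fenchel–Young inequality. Moreover, $(u,s,t)\in C(H)$ if and only if $(u/\gamma,s,t/\gamma^2)\in C(\tilde H)$. Norms and distances below refer to the rescaled data.

Fix $x_0\in\operatorname{dom}G$, penalty weights $M_i>0$, and numbers $r_i>0$ with

$$r_i\ge\|A_ix_0\|+\|L_i\|D,\qquad\text{and put}\quad S=\sum_{i=1}^m r_iM_i.\tag{4}$$

For any Hilbert space, let $P_{\mathbb B}$ be the projection onto its closed unit ball $\mathbb B$, and let $\Omega=\mathbb B\times\,]0,1]$. For $(p,q)\in\Omega$ and a direction $d=(d',d'')$, define

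$$U_n\big((p,q),d\big)=\left(P_{\mathbb B}\Big(p+\frac{d'}{225}\Big),\ \ \max\Big\{1,\ \frac{n}{(n+1)q}-\frac{d''}{225}\Big\}^{-1}\right)\in\Omega.\tag{5}$$

Each constraint has a dual variable $v=(y,z,-\lambda)$, with $((y,z),\lambda)\in\Omega$, and an auxiliary primal variable $(w,s)\in\Omega$. When treating one constraint at one iteration, we omit the indices $i$ and $n$ and mark the next iterate by $+$.

**Algorithm 1.** Set $\bar x_0=x_0$ and, for every constraint, $w=y=0$, $z=0$, $s=\lambda=1$. For $n\ge0$, put

$$\theta_n=\frac2{n+2},\qquad\frac1{\tau_n}=\frac{2\beta}{n+1}+\frac S{8D^2},$$

and perform the following steps.

1. $x_{n+1}=\operatorname{prox}_{\tau_nG}\Big(x_n-\tau_n\nabla F\big((1-\theta_n)\bar x_n+\theta_nx_n\big)-\tau_n\sum_iM_iL_i^*v_{i,n}\Big)$.
2. $\bar x_{n+1}=(1-\theta_n)\bar x_n+\theta_nx_{n+1}$.
3. For every constraint, independently:

$$\left|\begin{array}{l}
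p=\operatorname{prox}_{(\lambda/s)H}\big((w+y)/s\big),\qquad \pi=s\,\big(p,1,H(p)\big),\\[2pt]
\eta=w+y-sp,\qquad k=\langle\eta,p\rangle-\lambda H(p),\\[2pt]
\tilde\pi=\big(1+\langle v,\pi\rangle/22\big)\,\pi,\\[2pt]
\rho=(\rho_1,\rho_2,\rho_3)=A(2x_{n+1}-x_n)/(2r)-\tilde\pi,\\[2pt]
\big((y^+,z^+),\lambda^+\big)=U_n\Big(\big((y,z),\lambda\big),\big((\rho_1,\rho_2),-\rho_3\big)\Big),\\[2pt]
\nu=\lambda^+/\lambda,\qquad d=(y^+-\nu\eta,\ z^++\nu k),\\[2pt]
(w^+,s^+)=U_n\big((w,s),d\big).
\end{array}\right.\tag{6}$$

The proximal call provides a point $\pi\in C(H)$ and a normal vector $(\eta,-k,-\lambda)$ at that point. Both can be multiplied by positive scalars without a further call. The algorithm uses this freedom in place of root-finding.

### 2.1 Relationship to Existing Optimization Methods

Several ingredients are borrowed.

- The extrapolation $2x_{n+1}-x_n$ is that of [2, 3, 5], and the accelerated treatment of $F$ is that of [6].
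- The last line of (6) is a correction in the spirit of hybrid proximal methods [7].
- The scalar part of (5) is a mirror step for the logarithmic barrier, analyzed in local norms as in [8]. The factor $n/(n+1)$ is an anchoring of Halpern's type [9].

A logarithmic barrier usually costs a factor $\log N$ in the rate. Lemma 1, combined with a comparison point that depends on the averaged iterates, removes this factor.

#### 2.1.1 Case of computable projections

If the projections onto the cones or epigraphs are available, (2) can be solved by [2, 3]. This is the epigraphical approach of [10, 11].

The closest general framework is that of Briceño-Arias and Combettes [12]. It splits nonlinear compositions of nonsmooth functions through a resolvent defined by a scalar equation. Scalar equations also characterize the proximity operators of perspectives [13] and the projection onto (1) [14]. Apart from special functions, they have to be solved iteratively. Our bound counts every call to a proximity operator of $H_i$.

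#### 2.1.2 Case of Lipschitz or differentiable functions

Single-loop methods for nonlinear constraints, couplings and compositions are given in [15–17]. Their step sizes and rates involve Lipschitz constants of the nonlinear terms. The recent adaptive method [18] assumes a differentiable inner map. Here, $H_i$ may be nonsmooth, take the value $+\infty$, and have an empty subdifferential at the solution.

#### 2.1.3 Case of linear constraints

Take $m=1$, let $H_1$ be the indicator function of $\{0\}$, and let $A_1x=(Lx-b,0,0)$. Consider deterministic methods making $N$ calls to $\nabla F$, $L$ and $L^*$, in sufficiently large dimension. The classical worst-case lower bounds are of order $\|L\|D/N$ for the residual and $\beta D^2/N^2$ for smooth minimization [19]; see also [20]. So, in this model, neither term of (7) below can be improved in order.

## 3 Convergence Proof

Our main result is the following.

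**Theorem 1.** *Suppose that $\operatorname{dom}G$ has diameter at most $D$ and that (3) and (4) hold. For every feasible point $x^\star\in\operatorname{dom}G$ of (2) and every $N\ge1$, Algorithm 1 satisfies*

$$\boxed{\ \Psi(\bar x_N)-\Psi(x^\star)+\sum_{i=1}^mM_i\operatorname{dist}\big(A_i\bar x_N,C(H_i)\big)\ \le\ \varepsilon_N:=\frac{3\beta D^2}{N^2}+\frac{13000\,S}{N}.\ }\tag{7}$$

*Suppose moreover that (2) has a solution $\hat x$ and multipliers $\hat v_i\in C(H_i)^\circ$ such that $\|\hat v_i\|\le M_i/2$ and $\Psi(x)+\sum_i\langle\hat v_i,A_ix\rangle\ge\Psi(\hat x)$ for all $x$. Then*

$$|\Psi(\bar x_N)-\Psi(\hat x)|\le\varepsilon_N,\qquad\sum_iM_i\operatorname{dist}\big(A_i\bar x_N,C(H_i)\big)\le2\varepsilon_N,$$

*and every weak cluster point of $(\bar x_N)$ solves (2).*

We have not optimized the numerical constants. The theorem concerns worst-case complexity, and does not assert that Algorithm 1 outperforms an inner loop at moderate accuracy.

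The proof rests on three lemmas. Fix $N$ and write

$$T_n=\frac{n(n+1)}2,\qquad\operatorname{avg}(a_n)=\frac1{T_N}\sum_{n=0}^{N-1}(n+1)a_n.$$

For $q>0$, we use the norm $\|(a,b)\|_q^2=\|a\|^2+b^2/q^2$ and its dual norm $\|(a,b)\|_{q*}^2=\|a\|^2+q^2b^2$.

**Lemma 1.** (The anchored barrier step) *Let $\zeta_n=(p_n,q_n)$ satisfy $\zeta_0=(0,1)$ and $\zeta_{n+1}=U_n(\zeta_n,d_n)$, where $|q_nd_n''|\le10$ for all $n$. Then $8/9\le q_{n+1}/q_n\le4/3$. Moreover, for every $\hat\zeta=(\hat p,\hat q)\in\Omega$ with $\hat q\ge\operatorname{avg}(q_n)/24$,*

$$\sum_{n=0}^{N-1}(n+1)\Big(\langle d_n,\hat\zeta-\zeta_{n+1}\rangle+75\|\zeta_{n+1}-\zeta_n\|_{q_n}^2\Big)\le1466N.\tag{8}$$

*Proof.* Put $\nu_n=q_{n+1}/q_n$. By (5),

$$\frac1{\nu_n}=\max\Big\{q_n,\ 1-\frac1{n+1}-\frac{q_nd_n''}{225}\Big\},\qquad\text{where }\ \frac{|q_nd_n''|}{225}\le\frac18.$$

Hence $q_0=\dots=q_8=1$, and $1/\nu_n\in[3/4,9/8]$ for $n\ge8$. This proves the first claim.

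For the vector part, the projection inequality gives

$$\tfrac1{225}\langle d_n',\hat p-p_{n+1}\rangle+\tfrac12\|p_{n+1}-p_n\|^2\le\tfrac12\|\hat p-p_n\|^2-\tfrac12\|\hat p-p_{n+1}\|^2.$$

With the weights $n+1$, the right-hand sides sum to at most $\frac12\sum_{n<N}\|\hat p-p_n\|^2\le2N$.

For the scalar part, we have

$$\frac{d_n''}{225}(\hat q-q_{n+1})\le(\hat q-q_{n+1})\Big(\frac n{(n+1)q_n}-\frac1{q_{n+1}}\Big).$$

This is an equality if $q_{n+1}<1$, and it follows from $\hat q\le1$ otherwise. Also, $1-\nu\le-\log\nu-(\nu-1)^2/3$ on $]0,3/2]$. Therefore

$$(n+1)\Big(\frac{d_n''}{225}(\hat q-q_{n+1})+\frac{(\nu_n-1)^2}3\Big)\le\frac{n\hat q}{q_n}-\frac{(n+1)\hat q}{q_{n+1}}-(n+1)\log\nu_n+\nu_n.$$

The right-hand sides sum to

$$N\Big(\log\frac{\hat q}{q_N}-\frac{\hat q}{q_N}\Big)+\sum_{n<N}\log\frac{q_n}{\hat q}+\sum_{n<N}\nu_n.$$

The first term is at most $-N$, and the last is at most $4N/3$. For the middle one, the arithmetic-geometric mean inequality and $\log N!\ge N\log N-N$ give

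$$\sum_{n<N}\log\frac{(n+1)q_n}{\hat q}-\log N!\le N\log\frac{24T_N}N-\log N!\le N\log24+N.$$

Thus the left-hand side of (8) is at most $225(2+\frac43+\log24)N\le1466N$. $\square$

**Lemma 2.** (What one call provides) *In (6), write $\pi=(u,s,h)$ and $\xi=(\eta,-k,-\lambda)$. Then $\pi\in C(H)$, $\xi\in C(H)^\circ$, $\langle\xi,\pi\rangle=0$, and*

$$\|u\|\le4,\quad\|\eta\|\le4,\quad|\lambda h|\le6,\quad|sk|\le6,\quad|\langle v,\pi\rangle|\le11.\tag{9}$$

*Proof.* We have $\eta/\lambda\in\partial H(p)$, so $k=\lambda H^*(\eta/\lambda)$. The Fenchel–Young inequality gives $\xi\in C(H)^\circ$. By construction, $\pi\in C(H)$ and $\lambda h+sk=\langle\eta,u\rangle$, which is the orthogonality relation.

By (3) and $\lambda,s\le1$,

$$\lambda h\ge-1-\|u\|,\qquad sk\ge-1-\|\eta\|.$$

Since $\|u+\eta\|=\|w+y\|\le2$, we obtain $\|u\|^2+\|\eta\|^2\le8+2\|u\|+2\|\eta\|$, that is,

$$(\|u\|-1)^2+(\|\eta\|-1)^2\le10.$$

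The two norms differ by at most $2$, so neither exceeds $4$. Both $\lambda h$ and $sk$ are then at least $-5$. Their sum is at most $\|u+\eta\|^2/4\le1$, so both are at most $6$. Finally, $|\langle v,\pi\rangle|=|\langle y,u\rangle+zs-\lambda h|\le11$. $\square$

Put $B_i=A_i/(2r_i)$, with linear part $K_i=L_i/(2r_i)$. By (4),

$$\|B_ix\|\le\tfrac12\ \text{ on }\operatorname{dom}G,\qquad\|K_i\|\le\tfrac1{2D},\qquad\|B_i(2x_{n+1}-x_n)\|\le1.\tag{10}$$

By (9), $\tilde\pi$ is a multiple of $\pi$ by a factor in $[\frac12,\frac32]$. Hence $|\lambda\rho_3|\le1+9$, and Lemma 1 applies to the dual sequence. In particular $\nu\le4/3$, so that $|s(z^++\nu k)|\le9$. Lemma 1 therefore applies to the sequence $\zeta=(w,s)$ as well.

We denote the size of the dual step by $\Delta\ge0$, where

$$\Delta^2=\|y^+-y\|^2+(z^+-z)^2+(\nu-1)^2\ \ge\ \|v^+-v\|^2.$$

**Lemma 3.** (A substitute for the projection inequality) *Let $\hat\pi=(\hat u,\hat s,\hat t)\in C(H)$ and $\hat\zeta=(\hat u,\hat s)$. Then*

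$$\langle v^+,\hat\pi-\tilde\pi\rangle\le\langle d,\hat\zeta-\zeta^+\rangle+75\|\zeta^+-\zeta\|_s^2+73\Delta^2.\tag{11}$$

*Proof.* Let $\tilde\zeta$ consist of the first two components of $\tilde\pi$. We have $v^+-\nu\xi=(d,0)$, and $\langle\xi,\hat\pi-\tilde\pi\rangle\le0$ by Lemma 2. With Young's inequality, this gives

$$\langle v^+,\hat\pi-\tilde\pi\rangle\le\langle d,\hat\zeta-\tilde\zeta\rangle\le\langle d,\hat\zeta-\zeta^+\rangle+75\|\zeta^+-\zeta\|_s^2+\frac{\|d\|_{s*}^2}{300}-\langle d,\tilde\zeta-\zeta\rangle.\tag{12}$$

To estimate the last two terms, put

$$b=u-w=y-\eta,\qquad e=\langle v,\pi\rangle,\qquad E=\big(\|b\|^2+e^2/22\big)^{1/2},\qquad d^0=(b,z+k).$$

Then $\tilde\zeta-\zeta=(b,0)+\frac e{22}(u,s)$ and $\langle d^0,(u,s)\rangle=\langle v-\xi,\pi\rangle=e$. Using (9) and the Cauchy–Schwarz inequality, we find

$$\langle d^0,\tilde\zeta-\zeta\rangle=E^2,\qquad\|\tilde\zeta-\zeta\|_s\le\|b\|+\tfrac{\sqrt{17}}{22}|e|\le\tfrac32E,$$

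$$\|d^0\|_{s*}^2=\|b\|^2+(e-\langle b,u\rangle)^2\le39E^2.$$

Moreover, $d-d^0=(y^+-y,z^+-z)+(\nu-1)(-\eta,k)$, so $\|d-d^0\|_{s*}\le\sqrt{53}\,\Delta\le8\Delta$. Consequently,

$$\langle d,\tilde\zeta-\zeta\rangle\ge E^2-12\Delta E\ge\tfrac12E^2-72\Delta^2,\qquad\|d\|_{s*}^2\le78E^2+128\Delta^2.$$

Substitution in (12) proves (11). $\square$

*Proof of Theorem 1.* Put $\kappa_i=2r_iM_i$, so that $M_iL_i=\kappa_iK_i$ and $\sum_i\kappa_i=2S$. Write

$$\bar x=\bar x_N=\operatorname{avg}(x_{n+1}),\qquad\bar v_i=\operatorname{avg}(v_{i,n+1}),\qquad\bar\pi_i=\operatorname{avg}(\tilde\pi_{i,n})\in C(H_i).$$

*(i) Comparison points.* By Moreau's decomposition, there is $v_i'\in C(H_i)^\circ$ with $\|v_i'\|\le1$ and $\langle v_i',B_i\bar x\rangle=\operatorname{dist}(B_i\bar x,C(H_i))$. Its last component is nonpositive, since $(0,0,1)\in C(H_i)$. Set

$$x=\tfrac{11}{12}x^\star+\tfrac1{12}\bar x,\qquad\hat\pi_i=\tfrac{11}{12}B_ix^\star+\tfrac1{12}\bar\pi_i\in C(H_i),\qquad\check v_i=\tfrac{11}{12}v_i'+\tfrac1{12}\bar v_i.\tag{13}$$

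These points are admissible in Lemma 1. Indeed, the first component of $\hat\pi_i$ has norm at most $\frac12+\frac6{12}=1$. Its second component lies between $\operatorname{avg}(s_{i,n})/24$ and $1$. The first two components of $\check v_i$ form a vector of the unit ball. Minus its last component is at most $1$, and at least $\operatorname{avg}(\lambda_{i,n+1})/12\ge\operatorname{avg}(\lambda_{i,n})/24$.

*(ii) One constraint.* Omit the index $i$, and put $\delta_n=x_{n+1}-x_n$ and $\chi_n=\langle v_n-\check v,K(x_n-x)\rangle$. Expanding both sides gives

$$\begin{aligned}
\Gamma_n&:=\langle\check v,Bx_{n+1}-\tilde\pi_n\rangle-\langle v_{n+1},Bx-\hat\pi\rangle-\langle v_n,K(x_{n+1}-x)\rangle\\
&=\langle\check v-v_{n+1},\rho_n\rangle+\langle v_{n+1},\hat\pi-\tilde\pi_n\rangle+\chi_{n+1}-\chi_n+\langle v_{n+1}-v_n,K\delta_n\rangle,
\end{aligned}$$

where $\rho_n$ is the residual in (6) at iteration $n$. By (10), $|\chi_n|\le\sqrt5/2$, and the last term is at most $2\Delta_n^2+\|\delta_n\|^2/(32D^2)$.

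Apply Lemma 3 to the second term. The coefficients of $\Delta_n^2$ then add up to $75$. We can therefore use (8) once for the dual sequence and once for $(w_n,s_n)$, and obtain

$$\sum_{n<N}(n+1)\Gamma_n\le(2932+\sqrt5)N+\sum_{n<N}\frac{n+1}{32D^2}\|\delta_n\|^2.\tag{14}$$

*(iii) The primal step.* Let $g_n$ be the gradient computed in Step 1. The descent lemma, convexity, and the relations $T_{n+1}\theta_n=n+1$ and $T_{n+1}\theta_n^2\le2$ give

$$T_{n+1}\Psi(\bar x_{n+1})-T_n\Psi(\bar x_n)-(n+1)\Psi(x)\le(n+1)\big[\langle g_n,x_{n+1}-x\rangle+G(x_{n+1})-G(x)\big]+\beta\|\delta_n\|^2.$$

By the definition of the proximity operator, the bracket is at most

$$-\sum_i\kappa_i\langle v_{i,n},K_i(x_{n+1}-x)\rangle+\frac{\|x-x_n\|^2-\|x-x_{n+1}\|^2-\|\delta_n\|^2}{2\tau_n}.$$

The numbers $\frac{n+1}{2\tau_n}=\beta+\frac{(n+1)S}{16D^2}$ increase with $n$. Hence the weighted differences of squared distances sum to at most $\beta D^2+NS/16$.

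Now sum over $n$, and add the inequalities (14) multiplied by $\kappa_i$. The terms in $\|\delta_n\|^2$ cancel, leaving

$$T_N\Big[\Psi(\bar x)-\Psi(x)+\sum_i\kappa_i\big(\langle\check v_i,B_i\bar x-\bar\pi_i\rangle-\langle\bar v_i,B_ix-\hat\pi_i\rangle\big)\Big]\le\beta D^2+5870\,SN.\tag{15}$$

*(iv) Conclusion.* By (13), $B_ix-\hat\pi_i=\frac1{12}(B_i\bar x-\bar\pi_i)$. The terms containing $\bar v_i$ therefore cancel, and the $i$th summand in (15) equals

$$\tfrac{11}{12}\kappa_i\langle v_i',B_i\bar x-\bar\pi_i\rangle\ge\tfrac{11}{12}M_i\operatorname{dist}\big(A_i\bar x,C(H_i)\big).$$

By convexity, $\Psi(\bar x)-\Psi(x)\ge\frac{11}{12}(\Psi(\bar x)-\Psi(x^\star))$. Since $T_N\ge N^2/2$, (7) follows.

Under the multiplier assumption,

$$\Psi(\bar x)-\Psi(\hat x)\ge-\tfrac12\sum_iM_i\operatorname{dist}\big(A_i\bar x,C(H_i)\big).$$

Together with (7), this gives the two remaining bounds. Weak lower semicontinuity gives the statement on cluster points. $\square$

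## 4 Variants

Algorithm 1 uses a priori bounds and variable proximal steps. When there are no perspectives, both can be dispensed with, and the primal iterates themselves can be made to converge. We now drop (3), (4) and the boundedness of $\operatorname{dom}G$, and consider

$$\text{Find }\hat x\in\operatorname*{argmin}_x\ \Psi(x)+H_0(A_0x)\quad\text{subject to}\quad A_ix\in\operatorname{epi}H_i,\ \ i=1,\dots,m.\tag{16}$$

Here $H_0\in\Gamma_0(\mathcal Y_0)$. The continuous affine map $A_0$ takes values in $\mathcal Y_0$, and the other $A_i$ in $\mathcal Y_i\times\mathbb R$. Let $A=(A_0,\dots,A_m)$, with linear part $L$. A *Kuhn–Tucker pair* $(\hat x,\hat v)$ is defined by

$$-L^*\hat v\in\partial\Psi(\hat x),\qquad\hat v_0\in\partial H_0(A_0\hat x),\qquad\hat v_i=(\hat y_i,-\hat\lambda_i)\in N_{\operatorname{epi}H_i}(A_i\hat x),\ \ i\ge1,$$

where $N$ denotes the normal cone.

The idea is to run the algorithm of [2] with each epigraph replaced by a paraboloid, which is updated by one proximal call. Quadratic models of smooth constraints appear in the moving balls method [21]. The weighting of a squared distance by a multiplier in (22) below is related to the dilated distances of [22] and to [17].

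**Algorithm 2.** Choose $\tau,\sigma,\gamma>0$ and $x_0\in\mathcal X$. Set $\kappa=2\sigma\gamma$ and $\Lambda_0=\sigma\gamma$. Each constraint has variables $v=(y,-\lambda)$, $g$ and $w$. These and the dual variable of $H_0$ start at zero. For $n\ge0$, perform the following steps.

1. $x_{n+1}=\operatorname{prox}_{\tau G}\big(x_n-\tau\nabla F(x_n)-\tau L^*v_n\big)$, where $v_n=(v_{0,n},\dots,v_{m,n})$.
2. $v_{0,n+1}=\operatorname{prox}_{\sigma H_0^*}\big(v_{0,n}+\sigma A_0(2x_{n+1}-x_n)\big)$.
3. For every $i\ge1$:

$$\left|\begin{array}{l}
(\bar u,\bar t)=A_i(2x_{n+1}-x_n)+v/\sigma,\\[2pt]
u=\operatorname{prox}_{\gamma H}(w+\gamma g),\quad g'=g+(w-u)/\gamma,\quad\omega=\sigma(\bar u-w)+\kappa g',\\[2pt]
\xi=\text{the largest real root of }\ \xi^3-\big(\kappa+\sigma(H(u)-\tfrac\gamma2\|g\|^2-\bar t)\big)\xi^2-\tfrac{\sigma\gamma}2\|\omega\|^2,\\[2pt]
\lambda^+=\max\{\xi-\kappa,0\},\quad g^+=\omega/(\kappa+\lambda^+),\\[2pt]
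p=w+\gamma(g^+-g'),\quad y^+=\sigma(\bar u-p).
\end{array}\right.\tag{17}$$

4. $\Lambda_{n+1}=\max\{\Lambda_n,\ \sigma\gamma+\max_i\lambda_{i,n+1}\}$ and, for every $i\ge1$, $\ w^+=w+\dfrac{\sigma\gamma+\lambda^+}{\Lambda_{n+1}}(p-w)$.

The cubic is solved by an explicit formula. The proximity operator of $H_i$ is needed for a single, arbitrary step $\gamma$.

**Theorem 2.** *Suppose that*

$$\boxed{\ \frac1\tau-\sigma\|L\|^2>\frac\beta2\ }\tag{18}$$

*and that (16) has a Kuhn–Tucker pair such that, for every $i\ge1$, either $\hat\lambda_i>0$ or $H_i$ is bounded on bounded sets. Then the sequence $(x_n)$ of Algorithm 2 converges weakly to a solution of (16).*

Condition (18) is that of [2, Theorem 1]. It involves neither $\gamma$ nor the functions $H_i$. In finite dimension, every real-valued convex function is bounded on bounded sets.

*Proof.* *(i) Two inequalities for one constraint.* Put $t=\bar t+\lambda^+/\sigma$, $\pi=(p,t)$, $\mu=\sigma\gamma+\lambda^+$, and

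$$Q(a)=H(u)+\langle g,a-u\rangle+\frac{\|a-u\|^2}{2\gamma}=H(u)+\langle g',a-u\rangle+\frac{\|a-w\|^2-\|u-w\|^2}{2\gamma}.$$

Since $g'\in\partial H(u)$, we have $Q\le H+\|\cdot-w\|^2/(2\gamma)$. From (17),

$$p=u+\gamma(g^+-g),\qquad\nabla Q(p)=g^+,\qquad y^+=\lambda^+g^++\sigma(p-w).$$

Also, $Q(p)=H(u)+\frac\gamma2(\|g^+\|^2-\|g\|^2)$, so the cubic takes the value $\sigma(\kappa+\lambda^+)^2(t-Q(p))$ at $\kappa+\lambda^+$. Hence $Q(p)\le t$, with equality if $\lambda^+>0$.

For $\pi^\circ=(u^\circ,t^\circ)\in\operatorname{epi}H$, expanding $Q$ about $p$ gives

$$\langle v^+,\pi-\pi^\circ\rangle=\lambda^+\Big(t^\circ-Q(u^\circ)+\frac{\|p-u^\circ\|^2}{2\gamma}\Big)+\sigma\langle p-w,p-u^\circ\rangle.$$

The upper bound on $Q$ then yields

$$2\langle v^+,\pi-\pi^\circ\rangle\ge\frac\mu\gamma\big(\|p-u^\circ\|^2-\|w-u^\circ\|^2\big)+\sigma\|p-w\|^2.\tag{19}$$

For $g^\circ\in\operatorname{dom}H^*$, the inequalities $t\ge Q(p)$ and $H(u)\ge\langle g^\circ,u\rangle-H^*(g^\circ)$ yield

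$$t-\langle g^\circ,p\rangle+H^*(g^\circ)\ge\frac\gamma2\big(\|g^+-g^\circ\|^2-\|g-g^\circ\|^2\big).\tag{20}$$

*(ii) A Lyapunov function.* As in [2], let $z_n=(x_n,v_n)$ and

$$P=\begin{pmatrix}\tau^{-1}I&-L^*\\-L&\sigma^{-1}I\end{pmatrix}.$$

Put $\pi_{n+1}=A(2x_{n+1}-x_n)+(v_n-v_{n+1})/\sigma$. For $i\ge1$, its $i$th component is the point $\pi$ of (i), and $v_{0,n+1}\in\partial H_0(\pi_{0,n+1})$. We have

$$P(z_n-z_{n+1})\in\big(\nabla F(x_n)+\partial G(x_{n+1})+L^*v_{n+1}\big)\times\{\pi_{n+1}-Ax_{n+1}\}.\tag{21}$$

Take the inner product with $z_{n+1}-\hat z$, where $\hat z=(\hat x,\hat v)$. The Baillon–Haddad theorem [1] gives

$$\langle\nabla F(x_n)-\nabla F(\hat x),x_{n+1}-\hat x\rangle\ge-\tfrac\beta4\|x_{n+1}-x_n\|^2.$$

With the monotonicity of $\partial G$ and (18), we obtain, for some $c>0$,

$$\|z_{n+1}-\hat z\|_P^2+c\|z_{n+1}-z_n\|^2+2\sum_{i=0}^m\langle v_{i,n+1}-\hat v_i,\pi_{i,n+1}-A_i\hat x\rangle\le\|z_n-\hat z\|_P^2.$$

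The term $i=0$ is nonnegative. For $i\ge1$, write $A_i\hat x=(\hat u_i,\hat t_i)$. There are two cases.

- If $\hat\lambda_i>0$, then $\hat t_i=H_i(\hat u_i)$ and $\hat g_i:=\hat y_i/\hat\lambda_i\in\partial H_i(\hat u_i)$.
- Otherwise $H_i$ is real-valued, so $\hat v_i=0$. We then set $\hat g_i=0$.

Apply (19) with $\pi^\circ=A_i\hat x$ and, in the first case, (20) with $g^\circ=\hat g_i$. By convexity and Step 4,

$$\mu\big(\|p-\hat u\|^2-\|w-\hat u\|^2\big)\ge\Lambda_{n+1}\big(\|w^+-\hat u\|^2-\|w-\hat u\|^2\big).$$

It follows that

$$V_n=\|z_n-\hat z\|_P^2+\sum_{i\ge1}\Big(\gamma\hat\lambda_i\|g_{i,n}-\hat g_i\|^2+\frac{\Lambda_n}\gamma\|w_{i,n}-\hat u_i\|^2\Big)\tag{22}$$

satisfies

$$V_{n+1}+c\|z_{n+1}-z_n\|^2+\sigma\sum_{i\ge1}\|p_{i,n}-w_{i,n}\|^2\le\frac{\Lambda_{n+1}}{\Lambda_n}V_n.$$

Thus $V_n/\Lambda_n$ is nonincreasing, and there is a constant $c'$ such that $\lambda_{i,k}\le c'(1+\sqrt{\Lambda_n})$ for all $k\le n$. Since $\Lambda_n=\sigma\gamma+\max_{i,\,k\le n}\lambda_{i,k}$, the sequence $(\Lambda_n)$ is bounded, with some limit $\Lambda$.

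Consequently, $(V_n)$ converges, $(z_n)$ and $(w_{i,n})$ are bounded, and

$$z_{n+1}-z_n\to0,\qquad p_{i,n}-w_{i,n}\to0,\qquad\pi_{n+1}-Ax_n\to0.\tag{23}$$

*(iii) Weak cluster points satisfy the constraints.* Fix a constraint. We first show that $(g_n)$ is bounded. If $\hat\lambda>0$, this follows from (22).

Otherwise, $H$ is bounded on bounded sets, so $H^*(g)/\|g\|\to+\infty$ as $\|g\|\to\infty$. Fix $g^\circ\in\operatorname{dom}H^*$, and let $R=\sup_n\|p_n-w_n\|/\gamma$. Since $w+\gamma(g-g')\in\partial H^*(g')$, there is $R'>0$ such that

$$\gamma\langle g-g',g'-g^\circ\rangle\ge H^*(g')-H^*(g^\circ)-\langle w,g'-g^\circ\rangle\ge\gamma R\|g'-g^\circ\|$$

whenever $\|g'-g^\circ\|\ge R'$. In that case, $\|g-g^\circ\|\ge\|g'-g^\circ\|+R\ge\|g^+-g^\circ\|$. In the other case, $\|g^+-g^\circ\|\le R+R'$. So $(g_n)$ is bounded.

Now let $z_{n_k}\rightharpoonup(x^*,v^*)$, and write $A_ix^*=(u^*,t^*)$. Average (20) over $n_k\le n<n_k+J$. Let $k\to\infty$, using (23), and then let $J\to\infty$. We obtain $t^*\ge\langle g^\circ,u^*\rangle-H^*(g^\circ)$ for every $g^\circ\in\operatorname{dom}H^*$, that is, $H(u^*)\le t^*$.

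*(iv) Weak cluster points are Kuhn–Tucker pairs.* Let $x\in\operatorname{dom}G$, $\pi_0^\circ\in\operatorname{dom}H_0$, and $\pi_i^\circ\in\operatorname{epi}H_i$ for $i\ge1$. By (19) and (23),

$$\liminf_n\,\langle v_{i,n},\pi_{i,n}-\pi_i^\circ\rangle\ge0,\qquad i\ge1.$$

By (21) and (23), $\partial\Psi(x_n)$ contains $-L^*v_n+o(1)$. The subgradient inequalities for $\Psi$ and $H_0$ therefore give

$$\Psi(x_n)+H_0(\pi_{0,n})\le\Psi(x)+H_0(\pi_0^\circ)+\langle v_n,Ax-\pi^\circ\rangle+o(1).$$

Pass to the limit along $(n_k)$. In view of (iii), the point $(x^*,Ax^*)$ minimizes $\Psi(x)+H_0(\pi_0^\circ)+\langle v^*,Ax-\pi^\circ\rangle$ over all such $(x,\pi^\circ)$. This is the Kuhn–Tucker condition for $(x^*,v^*)$.

*(v) The primal cluster point is unique.* We follow Opial's argument. Let $(x^*,v^*)$ and $(x^{**},v^{**})$ be weak cluster points of $(z_n)$. Let $u_i^*$ and $u_i^{**}$ be the first components of $A_ix^*$ and $A_ix^{**}$.

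The multiplier $\hat v$ forms a Kuhn–Tucker pair with every solution. Hence (22) converges with either $x^*$ or $x^{**}$ in place of $\hat x$. Evaluate the limit of the difference of these two sequences along both subsequences, using (23). This gives

$$\frac{\|x^*-x^{**}\|^2}\tau-\langle L(x^*-x^{**}),v^*-v^{**}\rangle+\frac\Lambda\gamma\sum_{i\ge1}\|u_i^*-u_i^{**}\|^2=0.$$

The inner product is nonpositive, by monotonicity of $\partial\Psi$. Hence $x^*=x^{**}$. $\square$

The restriction on the functions $H_i$ can be lifted at a fixed cost per iteration. This requires proximity operators with variable steps and the projections onto the sets $\operatorname{cl}\operatorname{dom}H_i$.

**Algorithm 3.** Let $1/\gamma_n$ be the largest power of $2$ dividing $n+1$. Run Algorithm 2 with two additional dual variables for each $i\ge1$. They start at zero, are attached to copies of $A_i$, and enter Step 1 accordingly. Each is updated by

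$$v^+=\sigma(I-P_E)\big(A_i(2x_{n+1}-x_n)+v/\sigma\big),$$

where $P_E$ is the projection onto a set $E$. For the first variable, $E=\operatorname{cl}\operatorname{dom}H_i\times\mathbb R$. For the second, write $A_ix_n=(a_n,t_n)$, let $q_n=\operatorname{prox}_{\gamma_nH_i}(a_n)$, and take the half-space

$$E=\{(a,t):\ H_i(q_n)+\langle a_n-q_n,a-q_n\rangle/\gamma_n\le t\}.$$

**Theorem 3.** *Let the functions $H_i\in\Gamma_0(\mathcal Y_i)$ be arbitrary. Suppose that (16) has a Kuhn–Tucker pair and that $1/\tau-3\sigma\|L\|^2>\beta/2$, where $L$ is the operator of (16). Then the sequence $(x_n)$ of Algorithm 3 converges weakly to a solution of (16).*

*Proof.* Enlarge (16) by the redundant constraints $A_ix\in\operatorname{cl}\operatorname{dom}H_i\times\mathbb R$, which we include in $H_0$. Add also a second copy of each epigraphical constraint, to which the half-space variable is attached. The enlarged linear operator has squared norm at most $3\|L\|^2$, so (18) holds for it.

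If $\hat\lambda_i=0$, then $\hat v_i=(\hat y_i,0)$ is normal to $\operatorname{cl}\operatorname{dom}H_i\times\mathbb R$, and we move it to that constraint. We give the multiplier zero to all other new constraints. In the resulting Kuhn–Tucker pair, every constraint treated by (17) has $\hat\lambda_i>0$ or $\hat v_i=0$.

Each half-space contains $\operatorname{epi}H_i$. Its dual variable therefore satisfies $\langle v^+,\pi-\pi^\circ\rangle\ge0$ for all $\pi^\circ\in\operatorname{epi}H_i$. With this inequality in place of (19) for the half-space variables, parts (i), (ii), (iv) and (v) of the previous proof remain valid. Only (iii) needs a replacement.

Fix $i$ and $j$. The indices with $\gamma_n=2^{-j}$ form an arithmetic progression, along which $(a_n-q_n)/\gamma_n$ is bounded. By (23), the distance from $A_ix_n$ to the half-space tends to zero. Along these indices, we thus have

$$\min_q\big\{H_i(q)+2^{j-1}\|a_n-q\|^2\big\}\le H_i(q_n)+2^j\|a_n-q_n\|^2\le t_n+o(1).$$

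Since $x_{n+1}-x_n\to0$, every weak cluster point $x^*$ of $(x_n)$ is also a weak cluster point along this progression. The Moreau envelope on the left is weakly lower semicontinuous in $a_n$, and it increases to $H_i$ as $j\to\infty$. Hence $A_ix^*\in\operatorname{epi}H_i$. $\square$

We do not know whether a single algorithm can combine the uniform bound (7) with convergence of its unaveraged iterates.
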